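# How Many Slices Are Needed? A Computational Threshold for Multiple Index Models with Arbitrary Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple index models with $d$ indices, an unknown smooth link, and a response with $H$ classes or slices. The $p$ predictors are bounded, and their joint distribution is otherwise arbitrary. We show that $H>d$ is the exact threshold for efficient estimation with generic links. When $H>d$, an open dense set of links can be estimated in polynomial time, under every design, at the minimax rate of $L_1$-constrained linear regression. Identifiable relevant predictors are then selected exactly from a sample of size logarithmic in $p$. No linearity, constant variance, monotonicity or stepwise detectability condition is needed. When $H\le d$, on every $C^r$ ball of links, a statistical query algorithm with error $\varepsilon$ has cost at least $p^{c\varepsilon^{-1/r}}$, which matches brute-force polynomial regression. The positive result rests on a consequence of the Malgrange preparation theorem: with enough slices, a generic link is the fixed point of a contraction that is polynomial in the indices.

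## 1 Introduction

In a multiple index model, a response $Y$ depends on predictors $\mathbf X\in\mathbb R^p$ only through $d$ linear combinations $\mathbf Z=(Z_1,\dots,Z_d)$. Since sliced inverse regression (SIR; Li 1991), a standard first step has been to cut the range of $Y$ into $H$ slices. The theory of SIR and its second-order relatives, such as SIRI (Jiang and Liu 2014), relies on linearity or constant variance conditions on the design. These fail when predictors are related nonlinearly.

Li and Liu (2016) proposed to avoid both conditions by modeling the slice label given $\mathbf X$. Their method, S-SODA, applies stepwise quadratic logistic regression to the slices and performs well on non-Gaussian designs. Its guarantee requires the quadratic logistic model to be correct and the predictors to be stepwise detectable. The question behind their proposal therefore remains open. For an unknown link, does forward modeling of the slices allow efficient estimation and variable selection under every design?

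Existing results restrict the design, the link or the dimension.

- Semiparametric methods (Xia et al. 2002; Ma and Zhu 2012) remove the linearity condition, but are analyzed for fixed $p$.
- Computational theories of general links assume Gaussian predictors (Damian et al. 2024; Diakonikolas et al. 2025; see Bruna and Hsu 2025) or, recently, log-concave ones (Diakonikolas, Kane and Ma 2026).
- Arbitrary bounded designs can be handled when the link is monotone (Kalai and Sastry 2009; Kakade et al. 2011; Agarwal et al. 2014; Hu, Tian and Yang 2024).
- A general link can be approximated by a polynomial, as in Shalev-Shwartz, Shamir and Sridharan (2011). The degree then grows with the accuracy. For a $C^r$ link and error $\varepsilon$, the regression has $p^{O(\varepsilon^{-1/r})}$ terms.

An example suggests that the answer depends on the number of slices. Let $d=2$, let $Y$ be binary, and suppose
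$$\Pr(Y=1\mid \mathbf X)=\tfrac13+\tfrac1{10}Z_1+\varepsilon\cos\{\pi M(1-Z_2)/2\}.$$
For $\varepsilon\ll M^{-r}$, this link is close to linear in $C^r$. Yet if $Z_1=0$ and $Z_2$ averages $M$ out of $p$ independent signs, the cosine is a pure interaction of order $M$. Now split the other class in two, with $\Pr(Y=2\mid\mathbf X)=\frac13+\frac1{10}Z_2$. The troublesome term becomes a function of a quantity that linear regression can estimate.

We prove that this contrast is general.

- **If $H>d$,** then for an open dense set of smooth links, the slice probabilities can be estimated under every design with squared error $O(\sqrt{\log(pn)/n})$, in time $p^kn^{O(1)}$. The exponent $k$ depends on the link, but not on the design, the accuracy or the number of relevant predictors. The rate is minimax optimal.
- **If $H\le d$,** then on no open set of links can a statistical query algorithm achieve polynomial cost. The links that individually admit such an algorithm form a meager set.

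SIR also needs $H>d$, because $H$ centered slice means span at most $H-1$ dimensions. That is a limitation of one method, and higher moments overcome it under normality. For arbitrary designs, the same inequality is a computational barrier.

The positive result is most delicate at $H=d+1$. There the map from indices to slice probabilities can have folds and cusps that no small perturbation removes, so it need not be monotone or invertible. We show that a generic link $F$ nevertheless satisfies
$$F(z)=\Psi(z,F(z)),\tag{1}$$
where $\Psi(z,v)$ is a polynomial in $z$ and a smooth contraction in $v$. Because (1) is exact, polynomials of one fixed degree reveal the error of any forecast, however small that error is.

The algorithm that exploits (1) is borrowed from calibrated forecasting (Foster and Vohra 1998; Vovk, Takemura and Shafer 2005), in the exponential-weights form of Gupta et al. (2022) and Noarov et al. (2023). Globus-Harris et al. (2023) showed that calibration against a class of tests implies Bayes optimality under a weak learning condition. The genericity of finite maps is classical (Tougeron 1972). Our lower bound uses the parity argument of Blum et al. (1994), together with a monomial embedding as in Diakonikolas and Kane (2022). To our knowledge, the use of (1) for estimation and both sides of the threshold are new.

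Section 2 describes the model and the procedure, and Section 3 states the theorems. Section 4 relates them to the examples of Li and Liu (2016), and Section 5 discusses limitations. All proofs are in the Supplemental Materials at the end.

## 2 Estimation and Variable Selection for Sliced Index Models

### 2.1 The sliced index model

Fix the slice boundaries, and code the slice containing $Y$ by a standard basis vector $\mathbf y\in\{e_1,\dots,e_H\}$. Let $\Delta\subset\mathbb R^H$ be the probability simplex and let $K=[-1,1]^d$. We observe $n$ independent copies $(\mathbf x_i,\mathbf y_i)$ from the model
$$f(\mathbf X):=\mathbb E[\mathbf y\mid\mathbf X]=F(\mathbf Z),\qquad Z_j=b_j+\beta_j^T\mathbf X,\tag{2}$$
where $F:K\to\Delta$. We write $|\cdot|$ for the Euclidean norm and $\|g\|^2=\mathbb E|g(\mathbf X)|^2$. Smooth means $C^\infty$.

To allow for structured responses, we write
$$F=\Lambda\circ G.$$
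Here $\Lambda$ is a fixed smooth map from an open set $\Theta\subset\mathbb R^m$ into the relative interior of $\Delta$, with Jacobian of rank $m$ everywhere. The link $G$ ranges over
$$\mathcal L=\{G\in C^\infty(K,\mathbb R^m):G(K)\subset\Theta\}.$$
This space has its usual topology, generated by the $C^r$ balls for all $r$. In the **unrestricted model**, $m=H-1$ and $\Lambda(\theta)=(\theta,1-\sum_h\theta_h)$, so $m\ge d$ means $H>d$.

### 2.2 SCALE: a sequential estimation procedure

The procedure, Sliced CALibrated Estimation (SCALE), has one tuning parameter, a degree $k$. Let $U_n=\{0,1/n,\dots,1\}^H$ and $V_n=U_n\cap\Delta$. The dictionary $\Phi$ consists of the functions
$$\varphi(x,v)=\pm\,x^a\,\mathbf 1\{v\ge u\}\,e_h,\qquad |a|\le k,\quad u\in U_n,\quad h\le H,\tag{3}$$
where $x^a$ is a monomial of total degree $|a|$ and the inequality is coordinatewise. Each one multiplies an interaction term by a slice of the *forecast* $v$. Note that $|\Phi|\le 2H(p+1)^k(n+1)^H$.

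Put $\eta=\sqrt{2\log|\Phi|/n}$, and let $w_1$ be the uniform distribution on $\Phi$. For $i=1,\dots,n$, perform the following steps.

1. **Score.** Set $\sigma_i(x,v)=\sum_\varphi w_i(\varphi)\varphi(x,v)$.
2. **Forecast.** For any $x$, let $\pi_i(\cdot\mid x)$ be the distribution on $V_n$ that minimizes
$$\max_{h}\sum_v\pi(v)\langle e_h-v,\sigma_i(x,v)\rangle,$$
with ties broken lexicographically. Let $f_i(x)$ be its mean.
3. **Update.** Compute
$$g_i(\varphi)=\sum_v\pi_i(v\mid\mathbf x_i)\langle\mathbf y_i-v,\varphi(\mathbf x_i,v)\rangle,$$
and set $w_{i+1}(\varphi)\propto w_i(\varphi)e^{\eta g_i(\varphi)}$.

The estimator is $\hat f=n^{-1}\sum_i f_i$.

### 2.3 Backward elimination

For a block $J$ of predictors, let $\hat f_{J}$ be the fit that omits $J$. Let $D(J)$ be the average of $|\hat f-\hat f_J|^2$ over a second sample of size $n$. Halve $\{1,\dots,p\}$ recursively to form a binary tree of blocks. Given a threshold $\lambda$, start at the root and apply these rules.

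1. If $D(J)\le\lambda$, discard $J$.
2. Otherwise, retain $J$ if it is a single predictor, and examine its two halves if it is not.

The retained set is denoted by $\hat{\mathcal P}$.

### 2.4 Implementation issues

The forecast step is a linear program whose size does not involve $p$. Fitting $\hat f$, or evaluating it at a point, therefore takes $O(p^kn^{C})$ arithmetic operations, with $C$ depending only on $H$. Apart from a large enough $k$, SCALE needs no knowledge of $d$, the link or the design.

## 3 Theoretical Properties

Throughout, $d$, $H$ and $\Lambda$ are fixed, and we assume:

- **(C1)** $\mathbf X\in[-1,1]^p$. Its distribution is otherwise arbitrary.
- **(C2)** Model (2) holds with $|b_j|+\|\beta_j\|_1\le1$ for each $j$.

Other fixed bounds reduce to these by rescaling the link.

### 3.1 Finite links

**Definition 1 (Finite link).** A smooth map $F$ on $K$ is *finite* if each $z_0\in K$ has an integer $\ell\ge 1$ with the following property. Near $z_0$, every monomial of degree $\ell$ in $z-z_0$ is a linear combination of the components of $F-F(z_0)$, with smooth coefficient functions.

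Maps with Jacobian of rank $d$ are finite. So are the fold $(z_1,z_2^2)$ and the cusp $(z_1,z_2^3-z_1z_2)$. In particular, a finite link need not determine the indices.

**Definition 2 (Detectable link).** For $W\ge1$, the map $F$ is *$(k,W)$-detectable* if the following holds for every $n$. Some combination $q(z,v)$ of the functions (3), written in the $d$ variables $z$ and with nonnegative coefficients summing to at most $W$, satisfies
$$\langle F(z)-v,\,q(z,v)\rangle\ge\tfrac12|F(z)-v|^2\qquad\text{for all }z\in K,\ v\in V_n.\tag{4}$$

Unlike stepwise detectability, this property does not involve the design.

**Theorem 1 (Estimation under every design).** *Every finite $F$ is $(k,W)$-detectable for some $k$ and $W$. If $F$ is $(k,W)$-detectable, then with probability at least $1-\alpha$, SCALE with degree $k$ satisfies*
$$\|\hat f-f\|^2\le 6W\sqrt{\frac{\log(|\Phi|/\alpha)}{n}}.$$

Let $\mathcal P$ be the set of predictors with a nonzero coefficient in some index. Since (C1) even allows duplicated predictors, selection needs an identifiability condition. We use
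$$\delta=\min_{j\in\mathcal P}\big\|f-\mathbb E[f\mid\mathbf X_{-j}]\big\|.$$

**Theorem 2 (Exact variable selection).** *Let $F$ be $(k,W)$-detectable, and put $\rho=6W\sqrt{\log(4p|\Phi|/\alpha)/n}$. Suppose $16\rho\le\delta^2$ and $5\rho\le\lambda<\delta^2/2$. Then with probability at least $1-\alpha$, we have $\hat{\mathcal P}=\mathcal P$, and at most $2+2|\mathcal P|\lceil\log_2p\rceil$ fits are computed.*

Thus $n\ge C\delta^{-4}\log(pn/\alpha)$ observations suffice.

### 3.2 The threshold

**Theorem 3 (Enough slices).** *Suppose $m\ge d$, which is $H>d$ in the unrestricted model.*

*(a) The links $G$ for which $\Lambda\circ G$ is finite form an open dense subset of $\mathcal L$. Theorems 1 and 2 apply to all of them.*

*(b) Every link in some open dense subset of $\mathcal L$ has a neighborhood on which a single pair $(k,W)$ is valid.*

*(c) The rate is optimal. Fix any link with $F$ nonconstant, and let $n\le p\le e^n$ with $n$ large. Even if the link is known and the predictors are independent signs, every estimator has $\mathbb E\|\hat f-f\|^2\ge c\sqrt{\log p/n}$ for some indices satisfying (C2). Here $c>0$ depends only on $F$.*

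For the converse we use statistical query (SQ) algorithms (Kearns 1998). Such an algorithm adaptively submits at most $T\ge1$ functions $\phi(x,y)\in[-1,1]$. For each, it receives an arbitrary number within $\tau\le1$ of $\mathbb E\phi(\mathbf X,\mathbf y)$. It may be randomized and may use unlimited computation. We call $T/\tau^2$ its *cost*.

SCALE has an SQ version whose cost is polynomial in $p$ and $1/\varepsilon$ for error $\varepsilon$ (Section S3). The two sides of the threshold therefore concern the same class of algorithms.

**Theorem 4 (Too few slices).** *Suppose $m<d$, which is $H\le d$ in the unrestricted model. Let $\mathcal U\subset\mathcal L$ be any $C^r$ ball, with $r\ge1$. There is $c>0$ such that, for all small $\varepsilon$ and all $p\ge\varepsilon^{-2}$, some link in $\mathcal U$ and some design of pairwise independent signs satisfy (a) and (b). The algorithm may know this link and this design.*

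*(a) An SQ algorithm that attains $\|\hat f-f\|\le\varepsilon$ with probability at least $1/2$, for all indices with $|\mathcal P|\le1/\varepsilon$, has cost at least $p^{c\varepsilon^{-1/r}}$.*

*(b) The same cost is needed for screening. The task is to output at most $\lfloor p^{1/r}\rfloor/(4r)$ predictors that, with probability at least $1/2$, are not jointly independent of $\mathbf y$, whenever $f$ is nonconstant and $|\mathcal P|\le 1/\varepsilon$.*

*(c) Moreover, for every link outside a meager subset of $\mathcal L$, no SQ algorithm attains error $\varepsilon$ under all designs at a cost polynomial in $p$ and $1/\varepsilon$.*

Every nonempty open subset of $\mathcal L$ contains a $C^r$ ball for some $r$. Hence the conclusion of Theorem 3(b) holds nowhere when $m<d$.

The exponent $\varepsilon^{-1/r}$ is sharp. By Jackson's theorem, regression on all monomials of degree $O(\varepsilon^{-1/r})$ attains error $\varepsilon$ on a small $C^r$ ball.

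## 4 Examples

**Quadratic logistic regression.** Append the products $X_iX_j$ to the predictors, and take the $H-1$ discriminant functions as indices. The softmax link has full rank, so it is finite. For bounded predictors, Theorems 1 and 2 thus cover the working model of Li and Liu (2016). They also cover that model with softmax replaced by any unknown finite link.

**Location and scale.** Let $Y=\mu(\mathbf Z)+s(\mathbf Z)\epsilon$, with $s>0$ and $\epsilon$ standard normal. With three slices, the map from $(\mu,s)$ to the slice probabilities has rank $m=2$. Generic two-index models of this form are therefore tractable under every design. Example 2.5 of Li and Liu has this form wherever its scale is positive.

**Additive noise.** Let $Y=\mu(\mathbf Z)+\epsilon$, as in their Example 2.4. Then $m=1$ however finely $Y$ is sliced, and Theorem 4 applies to this family as soon as $d\ge2$. With two indices, generic heteroskedasticity thus makes the problem computationally easier.

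## 5 Concluding Remarks

Modeling the slices given the predictors does remove the linearity and constant variance conditions for generic links. It does so efficiently exactly when the sliced response has at least as many free parameters as there are indices.

The results have several limitations.

- The constants $k$ and $W$ come from a category argument and are not explicit. The degree must depend on the link, since $\frac12+\frac14\cos\{\pi M(1-z)/2\}$ is finite and can encode an interaction of order $M$.
- SCALE establishes polynomial complexity and is not meant to compete with SODA in speed. It estimates $f$ and $\mathcal P$, but not the directions $\beta_j$, which (C1) does not identify.
- The lower bound concerns SQ algorithms, and genericity is topological. Some individual links with $m<d$, such as polynomial $F$, are tractable. We do not know the complexity of the specific link $z_1e^{-z_2}$ in Example 2.4 of Li and Liu.

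## Supplemental Materials: Proofs

Smooth functions on $K$ extend smoothly to $\mathbb R^d$. They form a Fréchet space $C^\infty(K)$ in which polynomials are dense.

Write $\mathcal E_z$ for the local ring of smooth germs at $z$, and $\mathfrak m_z$ for its maximal ideal. Besides Nakayama's lemma, we use two published results.

**Preparation theorem** (Malgrange 1966; Golubitsky and Guillemin 1973, Chapter IV, §3). *Let $F$ be a smooth germ with $F(z_0)=v_0$, and let $I\subset\mathcal E_{z_0}$ be the ideal generated by the components of $F-v_0$. If $\mathcal E_{z_0}/I$ has finite dimension, then $\mathcal E_{z_0}$ is a finitely generated $\mathcal E_{v_0}$-module under $c\cdot R=(c\circ F)R$.*

**Open mapping theorem** (Rudin 1991, Theorem 2.11). *A continuous linear map between Fréchet spaces whose image is not meager is onto and open.*

### S1 A criterion for finiteness

Fix $z_0$, let $I$ be as above, and write $\mathfrak m=\mathfrak m_{z_0}$. Definition 1 says that $\mathfrak m^\ell\subset I$. By Nakayama's lemma, this is equivalent to $\mathfrak m^\ell\subset I+\mathfrak m^{\ell+1}$, that is, to $D_\ell=D_{\ell+1}$, where
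$$D_\ell=\dim\mathcal E_{z_0}/(I+\mathfrak m^\ell).$$
We have $D_1=1$. The sequence is bounded if $F$ is finite at $z_0$, and strictly increasing otherwise. Hence
$$F\text{ is finite at }z_0\iff D_{\ell+1}\le\ell\text{ for some }\ell.\tag{5}$$
This criterion involves only Taylor coefficients, so it does not depend on how $F$ is extended beyond $K$.

### S2 The fixed-point representation

**Lemma 1.** *If $F:K\to\Delta$ is finite, there is a map $\Psi:K\times\mathbb R^H\to\mathbb R^H$, polynomial in $z$ with coefficients smooth in $v$, such that*
$$\Psi(z,F(z))=F(z),\qquad|\Psi(z,v)-\Psi(z,v')|\le\tfrac12|v-v'|.$$

*Proof.* Let $\mathcal D$ be the Fréchet space of smooth functions on $\mathbb R^H$ supported in $[-1,2]^H$. For families $(c_a)_{|a|\le k}$ in $\mathcal D$, define the continuous linear map
$$L_k(c)(z)=\sum_{|a|\le k}c_a(F(z))\,z^a\in C^\infty(K).$$

*Step 1: every $R\in C^\infty(K)$ lies in the image of some $L_k$.*

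Fix $v_0\in F(K)$. Near any $z_0\in K$ with $F(z_0)=v_0$, Definition 1 gives $|z-z_0|^\ell\le C|F(z)-v_0|$. The fiber over $v_0$ is therefore discrete and compact, so it is a finite set $\{z^1,\dots,z^s\}$.

By the preparation theorem, $A=\bigoplus_i\mathcal E_{z^i}$ is finitely generated over $\mathcal E_{v_0}$. For large $\ell$, the space $A/\mathfrak m_{v_0}A$ is a quotient of $\bigoplus_i\mathcal E_{z^i}/\mathfrak m_{z^i}^\ell$. A polynomial can match any prescribed finite Taylor expansions at finitely many points, so finitely many monomials $z^a$ span this quotient. By Nakayama's lemma, they generate $A$.

Consequently there are smooth functions $c_a$, defined near $v_0$, such that
$$R(z)=\sum_a c_a(F(z))z^a\tag{6}$$
on an open neighborhood $O$ of the fiber. The compact set $F(K\setminus O)$ omits $v_0$. Hence (6) holds on $K\cap F^{-1}(V)$ for some open $V$ with $v_0\in V\subset(-1,2)^H$.

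Cover $F(K)$ by finitely many such sets $V_j$, with coefficients $c_{ja}$. Choose smooth functions $\omega_j$, compactly supported in $V_j$, that sum to one on $F(K)$. Then (6) holds on all of $K$ with $c_a=\sum_j\omega_jc_{ja}\in\mathcal D$.

*Step 2: small functions have small coefficients.*

By Step 1 and Baire's theorem, some $L_k$ has a non-meager image, so it is open. Therefore
$$\mathcal N=L_k\Big\{c:\ \sum_a\sup|\nabla c_a|<\frac1{2\sqrt H}\Big\}$$
is a neighborhood of zero in $C^\infty(K)$.

*Step 3: construction of $\Psi$.*

For each $h$, choose a polynomial $P_h$ with $F_h-P_h\in\mathcal N$, and let $c_{ha}$ be corresponding coefficients. Put
$$\Psi_h(z,v)=P_h(z)+\sum_ac_{ha}(v)z^a.$$
Then $\Psi(z,F(z))=F(z)$. Since $|z^a|\le1$ on $K$, each $\Psi_h$ is $1/(2\sqrt H)$-Lipschitz in $v$. ∎

### S3 Proof of Theorem 1

*Detectability.* Put $q(z,v)=\Psi(z,v)-v$. By Lemma 1,
$$|q(z,v)-(F(z)-v)|=|\Psi(z,v)-\Psi(z,F(z))|\le\tfrac12|F(z)-v|,$$
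which implies (4) for all $v$.

Multiply $q$ by a smooth cutoff in $v$ that equals one on $\Delta$. The result is a finite sum of terms $c(v)z^ae_h$, with $c$ smooth and compactly supported. Each coefficient satisfies
$$c(v)=\int\mathbf 1\{v\ge u\}\,\partial_1\cdots\partial_Hc(u)\,du.$$
On $V_n$, each indicator in this integral either vanishes or agrees with one having $u\in U_n$. So $F$ is $(k,W)$-detectable, where $k$ is the degree of $q$ in $z$, and $W$ is one plus the sum of the norms $\|\partial_1\cdots\partial_Hc\|_{L^1}$. Neither depends on $n$.

*Calibration.* Every $\mu\in\Delta$ is within $1/n$ of some $v\in V_n$ in the sup norm, and $\|\sigma_i(x,v)\|_1\le1$. By the minimax theorem, the optimal value in the forecast step equals
$$\max_{\mu\in\Delta}\min_{v\in V_n}\langle\mu-v,\sigma_i(x,v)\rangle\le1/n.$$
Hence $\sum_\varphi w_i(\varphi)g_i(\varphi)\le1/n$, whatever the value of $\mathbf y_i$. Since $|g_i|\le1$, Hoeffding's lemma gives
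$$\log\sum_\varphi w_i(\varphi)e^{\eta g_i(\varphi)}\le\eta/n+\eta^2/2.$$
The left sides sum over $i$ to $\log\{|\Phi|^{-1}\sum_\varphi e^{\eta\sum_ig_i(\varphi)}\}$. Therefore
$$\max_\varphi\sum_ig_i(\varphi)\le1+\sqrt{2n\log|\Phi|}.\tag{7}$$

*Risk.* Let $q$ be as in Definition 2, and let $z(x)$ be the index vector. By (C2), $z(x)^a$ is a polynomial in $x$ of degree at most $|a|$ whose absolute coefficients sum to at most one. So $q(z(x),v)$ is a nonnegative combination of elements of $\Phi$ with total weight at most $W$. Define
$$A_i=\sum_v\pi_i(v\mid\mathbf x_i)\langle\mathbf y_i-v,\,q(z(\mathbf x_i),v)\rangle.$$
Then $|A_i|\le W$, and (7) gives $\sum_iA_i\le W(1+\sqrt{2n\log|\Phi|})$.

The rule $\pi_i$ depends only on earlier observations. By (2), (4) and Jensen's inequality,
$$\mathbb E[A_i\mid\text{past}]\ge\tfrac12\,\mathbb E_{\mathbf X}\sum_v\pi_i(v\mid\mathbf X)|f(\mathbf X)-v|^2\ge\tfrac12\|f_i-f\|^2.$$
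By the Azuma–Hoeffding inequality, with probability at least $1-\alpha$,
$$\sum_i\{\mathbb E[A_i\mid\text{past}]-A_i\}\le W\sqrt{2n\log(1/\alpha)}.$$
On this event, convexity gives
$$\|\hat f-f\|^2\le\frac{2W}{n}\Big\{1+\sqrt{2n\log|\Phi|}+\sqrt{2n\log(1/\alpha)}\Big\}\le6W\sqrt{\frac{\log(|\Phi|/\alpha)}n}.\qquad∎$$

*The SQ version.* Replace each $g_i(\varphi)$ by the oracle's estimate of its expectation over $(\mathbf x_i,\mathbf y_i)$, clipped to $[-1,1]$. This uses $n|\Phi|$ queries. Inequality (7) then holds for the true expectations with an extra term $2n\tau$. The same argument gives
$$\|\hat f-f\|^2\le2W\{1/n+2\tau+\sqrt{2\log|\Phi|/n}\}.$$

### S4 Proof of Theorem 2

The tree has $2p-1$ blocks. If $J\cap\mathcal P=\emptyset$, model (2) still holds after $J$ is deleted. Theorem 1, Hoeffding's inequality on the second sample, and a union bound show that the following hold together with probability at least $1-\alpha$:

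- $\|\hat f-f\|^2\le\rho$;
- $\|\hat f_J-f\|^2\le\rho$ for every block disjoint from $\mathcal P$;
- $\big|D(J)-\|\hat f-\hat f_J\|^2\big|\le\rho$ for every block.

A block disjoint from $\mathcal P$ then has $D(J)\le5\rho\le\lambda$.

If $J$ contains some $j\in\mathcal P$, then $\hat f_J$ is a function of $\mathbf X_{-j}$, so $\|\hat f_J-f\|\ge\delta$. Hence
$$D(J)\ge(\delta-\sqrt\rho)^2-\rho\ge\delta^2/2>\lambda.$$
Exactly the blocks that meet $\mathcal P$ survive, and there are at most $|\mathcal P|$ of them at each level. ∎

### S5 Proof of Theorem 3

*(a)* The map $\Lambda$ has a smooth local left inverse. So $G-G(z_0)$ and $\Lambda\circ G-\Lambda(G(z_0))$ generate the same ideal, and it suffices to study finiteness of $G$.

For openness, note that $(I+\mathfrak m^{\ell+1})/\mathfrak m^{\ell+1}$ is spanned by the Taylor polynomials of degree $\ell$ of the functions
$$(z-z_0)^a\{G_j(z)-G_j(z_0)\},\qquad |a|\le\ell,\quad j\le m.$$
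Their coefficients are continuous in $(z_0,G)$, and rank is lower semicontinuous. So $D_{\ell+1}\le\ell$ is an open condition on $(z_0,G)$. Openness now follows from (5) and the compactness of $K$.

For density, approximate $G$ by a polynomial map of degree less than some $N$. Since $m\ge d$, we may add $\gamma z_j^N$ to its $j$th component for each $j\le d$, with $\gamma\ne0$ arbitrarily small. At any $z_0$, each $z_j^N$ is then congruent modulo $I$ to a polynomial of lower total degree. By induction on the degree, every polynomial is congruent to a combination of the $N^d$ monomials with all exponents below $N$. Thus $D_\ell\le N^d$ for all $\ell$, and the perturbed map is finite by (5).

*(b)* Let $\mathcal A_{k,W}$ be the set of $G\in\mathcal L$ for which $\Lambda\circ G$ is $(k,W)$-detectable. For each $n$, the admissible coefficients in Definition 2 form a compact set, and (4) passes to limits. So $\mathcal A_{k,W}$ is closed.

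By (a) and Theorem 1, these sets, for integer $k$ and $W$, cover an open dense set. By Baire's theorem, the union of their interiors is dense.

*(c)* Choose an interior point $z_0$ and a coordinate $j$ with $\partial_jF(z_0)\ne0$. For small $t$, the map $u\mapsto F(z_0+ue_j)$ is bi-Lipschitz on $[-t,t]$.

Let $\mathbf X$ be uniform on $\{\pm1\}^p$. For a set $S$ of size $s$, put $\mathbf Z=z_0+e_j(t/s)\sum_{i\in S}X_i$, which satisfies (C2). The resulting regression functions obey
$$\|f_S-f_{S'}\|^2\asymp|S\triangle S'|/s^2.$$
The slice probabilities are bounded below, so the Kullback–Leibler divergence between two such samples is at most $Cn/s$.

For $s\le p/4$, there is a family of such sets with pairwise symmetric differences at least $s/2$ and log-cardinality at least $cs\log(p/s)$ (Massart 2007, Lemma 4.10). Take $s=\lceil C'\sqrt{n/\log p}\rceil$ with $C'$ large. Since $p\ge n$ and $n$ is large, $\log(p/s)\ge\frac13\log p$. Fano's inequality gives risk at least $c'/s$, which is of order $\sqrt{\log p/n}$ because $\log p\le n$. This is the usual argument for $L_1$ balls (Raskutti, Wainwright and Yu 2011). ∎

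### S6 Proof of Theorem 4

Let $\mathcal U$ have center $G_0$ and radius $2\kappa$. The $C^r$ norm is the largest sup norm of a derivative of order at most $r$ of a component.

*Step 1: a nearby link that is constant on a polynomial arc.*

Choose an interior point $z_0$ at which the Jacobian of $G_0$ has maximal rank. This rank is locally constant, and it is at most $m<d$. By the constant rank theorem, there is a smooth curve $\gamma$ with
$$\gamma(0)=z_0,\qquad\gamma'(0)\ne0,\qquad G_0\circ\gamma\equiv\theta_0.$$
After relabeling coordinates and reparametrizing, we may assume $\gamma_1(u)=z_{01}+u$.

Let $\Gamma$ be the Taylor polynomial of $\gamma$ of degree $r$ at zero, so that $\Gamma_1(u)=z_{01}+u$. The smooth function $R(u)=G_0(\Gamma(u))-\theta_0$ is $O(|u|^{r+1})$. Let $\omega$ be a smooth cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$. Writing $u=z_1-z_{01}$, define
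$$\tilde G(z)=G_0(z)-\omega(u/t)R(u).$$
The $i$th derivative of the correction is $O(t^{r+1-i})$. We may therefore fix $t\le1$ so small that:

- $\|\tilde G-G_0\|_{C^r}<\kappa$;
- for each $j$, the absolute coefficients of the polynomial $\zeta\mapsto\Gamma_j(t\zeta)$ sum to at most one.

The second requirement can be met because $|z_{0j}|<1$. By construction, $\tilde G(\Gamma(u))=\theta_0$ for $|u|\le t$.

*Step 2: a small oscillation.*

For an integer $M\ge1$, put $a=\kappa\{t/(2M)\}^r$ and
$$G_M(z)=\tilde G(z)+a\cos\{\pi M(t-u)/(2t)\}\,e_1.$$
The added term has $C^r$ norm at most $\kappa$, so $G_M\in\mathcal U$. Define $\bar v$ and $\nu$ by
$$\bar v\pm\nu=\Lambda(\theta_0\pm ae_1).$$
Then $\|\nu\|_1\le1$. Since $\partial_1\Lambda(\theta_0)\ne0$, there are $c_0\in(0,1]$ and $M_0$ such that $|\nu|\ge c_0M^{-r}$ for $M\ge M_0$.

*Step 3: the design.*

Let $N=\lfloor p^{1/r}\rfloor$, let $\xi_1,\dots,\xi_N$ be independent uniform signs, and write $\xi_S=\prod_{i\in S}\xi_i$. Take as predictors all $\xi_S$ with $1\le|S|\le r$. There are at most $N^r$ of them, and we add independent signs to reach $p$. These predictors are pairwise independent.

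For $|S|=M$, put
$$\zeta=M^{-1}\sum_{i\in S}\xi_i,\qquad\mathbf Z=\Gamma(t\zeta).$$
For $i\le r$, the power $\zeta^i$ is an average of terms, each equal to one or to a predictor. By Step 1, $\mathbf Z$ therefore satisfies (C2), and it involves at most $M^r$ predictors.

The number of negative signs in $S$ is $M(1-\zeta)/2$, so the cosine in $G_M(\mathbf Z)$ equals $\xi_S$. The regression function is exactly
$$f_S=\bar v+\xi_S\,\nu.\tag{8}$$

*Step 4: the query bound.*

Let $\mathbb E_0$ refer to the law under which $\mathbf y$ is independent of $\mathbf X$ and has mean $\bar v$. For any query $\phi$, (8) gives
$$\mathbb E_S\phi-\mathbb E_0\phi=\mathbb E[\xi_S\psi(\mathbf X)],\qquad\psi(x)=\sum_h\nu_h\phi(x,e_h),\qquad|\psi|\le1.$$
The $\xi_S$ are orthonormal. By Bessel's inequality, this difference exceeds $\tau/2$ in absolute value for at most $4/\tau^2$ sets $S$.

Let the oracle answer $\mathbb E_0\phi$ whenever that answer is allowed, and fix the algorithm's internal randomness. For all but $4T/\tau^2$ sets $S$, the algorithm receives these same answers and returns the same output.

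For estimation, note that $\|f_S-f_{S'}\|=\sqrt2|\nu|$ when $S\ne S'$. A fixed output is thus within $0.7|\nu|$ of at most one $f_S$.

For screening, a fixed set of at most $N/(4r)$ predictors involves at most $N/4$ of the signs $\xi_i$. Unless these include all of $S$, the selected predictors are jointly independent of $\mathbf y$, by (8). They include $S$ for at most a quarter of all sets $S$.

Now average over $S$ and the internal randomness. Estimation to error $|\nu|/2$, or successful screening, with probability at least $1/2$ for every $S$ requires
$$T/\tau^2\ge\frac1{16}\binom NM.\tag{9}$$

*Step 5: parts (a) and (b).*

Take $M=\lfloor\{c_0/(2\varepsilon)\}^{1/r}\rfloor$, which exceeds $M_0$ for small $\varepsilon$. Then $|\nu|/2\ge\varepsilon$ and $M^r\le1/\varepsilon$. The assumption $p\ge\varepsilon^{-2}$ gives $N\ge M^2$. Hence
$$\binom NM\ge(N/M)^M\ge N^{M/2}\ge p^{M/(4r)},$$
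and both claims follow from (9).

*Step 6: part (c).*

For an integer $j\ge1$, call a link *$j$-hard* if, for some $p\ge2$, some $\varepsilon\le1$ and some design, error $\varepsilon$ cannot be attained with probability $1/2$ for all indices at cost $(p/\varepsilon)^j$. We claim that the interior of the set of $j$-hard links is dense.

In any ball $\mathcal U$, construct $G_M$ with $M>\max(rj,M_0)$, and put $\varepsilon=|\nu|/2$. Choose $p$ so large that the right side of (9) exceeds $(p/\varepsilon)^j$. An algorithm of cost at most $(p/\varepsilon)^j$ has $\tau\ge\tau_0:=(\varepsilon/p)^{j/2}$.

Consider any link $G$ with
$$\sup_K\|\Lambda\circ G-\Lambda\circ G_M\|_1<\min(\tau_0/2,\ |\nu|/5).$$
Replacing $G_M$ by $G$ changes each query mean by less than $\tau/2$, so the answers used in Step 4 remain allowed. An estimate with error at most $\varepsilon$ under $G$ is within $0.7|\nu|$ of $f_S$. So (9) still applies, and every link in this neighborhood of $G_M$ is $j$-hard. This proves the claim.

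The links that fail to be $j$-hard for some $j$ therefore form a meager set. This set contains every link that admits an algorithm of polynomial cost. ∎
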